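# Technical Note: PSPACE-hardness and exact levels of the polynomial hierarchy for weakly preferred semantics at fixed distance to tractable classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dvořák showed that several argumentation problems on the second level of the polynomial hierarchy lose none of their hardness at a fixed distance from acyclic, noeven, bipartite or symmetric frameworks. We determine how far this phenomenon extends for weakly preferred semantics, where reasoning is PSPACE-complete in general. Verification, credulous acceptance and skeptical acceptance stay PSPACE-complete on frameworks that have no even cycle and become both acyclic and bipartite when one attack is deleted. At distance at most $k$ from symmetric frameworks, for any fixed $k\ge2$, the three problems are complete for $\Pi^P_{2k-2}$, $\Sigma^P_{2k-2}$ and $\Pi^P_{2k-1}$, respectively. Hence no fixed distance from that class retains the full complexity, unless the polynomial hierarchy collapses.

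## 1 Overview

This note continues the study of argumentation frameworks (AFs) that become acyclic, noeven (free of even cycles), bipartite or symmetric after a fixed number of arguments is deleted. Ordyniak and Szeider [9] proved NP- and coNP-hardness at distance 1 from the last two classes. Dvořák [6] raised such lower bounds to the second level of the polynomial hierarchy. For skeptical preferred acceptance he needs distance 1 from bipartite AFs or distance 2 from symmetric AFs. For stage semantics, distance 1 from acyclic AFs or distance 0 from noeven AFs suffices.

The bounds in [6] stop at the second level because the problems considered there lie on that level. They leave open how much hardness a fixed distance can carry. To answer this we must pass to a harder semantics, and we use the *weakly preferred* semantics of Baumann, Brewka and Ulbricht [1]. It agrees with preferred semantics on acyclic, bipartite and irreflexive symmetric AFs, so for these classes we start from the same tractable problems. On general AFs it is PSPACE-complete, as shown by Dvořák, Ulbricht and Woltran [8].

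Table 1 gives the complexity for all four classes and every fixed distance.

| class | distance at most | $Ver_{wprf}$ | $Cred_{wprf}$ | $Skept_{wprf}$ |
|---|---|---|---|---|
| acyclic, bipartite, symmetric | $0$ | in P | in P | in P |
| acyclic, bipartite | $k\ge1$ | PSPACE-c | PSPACE-c | PSPACE-c |
| noeven | $k\ge0$ | PSPACE-c | PSPACE-c | PSPACE-c |
| symmetric | $1$ | in P | NP-c | coNP-c |
| symmetric | $k\ge2$ | $\Pi^P_{2k-2}$-c | $\Sigma^P_{2k-2}$-c | $\Pi^P_{2k-1}$-c |

Table 1: Weakly preferred semantics at fixed distance ("-c" means complete). The first row is known [8].

For three of the classes, hardness reaches PSPACE at the least possible distance, assuming $\mathrm P\neq\mathrm{PSPACE}$. One family of instances serves all three, and it is a single *attack* away from being acyclic and bipartite (Theorem 1). By comparison, preferred reasoning takes polynomial time at every fixed distance from acyclic or noeven AFs [9]. For symmetric AFs the distance limits the hardness: from distance 2 on, each further deleted argument is worth exactly two quantifier blocks (Theorem 2).

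The closest earlier work besides [6] is [8], which also treats tractable graph classes and strongly connected components. Further second-level results on distances appear in [7]. We are not aware of an earlier PSPACE lower bound for noeven AFs, or of a classification of weakly preferred reasoning by these distances. We use the characterisation of weakly preferred extensions from [2]. The idea of expressing quantifier alternation by iterated reducts comes from [8]. Our literal and clause arguments follow the standard construction of [3], as adapted in [6, 9].

The note has two further sections:

- Section 2 fixes the definitions and collects basic facts on weak admissibility.
- Section 3 gives the reductions and the matching upper bounds.

## 2 Preliminaries

We work with finite AFs in the sense of Dung [4].

**Definition 1.** An *AF* is a directed graph $F=(A_F,R_F)$. Its vertices are called *arguments*, and $a$ *attacks* $b$ if $(a,b)\in R_F$. A set attacks, or is attacked, if one of its members does, or is. The AF is *irreflexive* if no argument attacks itself. Subframeworks are always induced, and cycles are directed and simple.

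**Definition 2.** The *range* $S^+$ of $S\subseteq A_F$ consists of $S$ and all arguments attacked by $S$. The *reduct* $F^S$ is the subframework on $A_F\setminus S^+$.

We use reducts for arbitrary sets $S$, including sets with internal attacks. If $E$ is a set of arguments of $F^S$, then $(F^S)^E=F^{S\cup E}$.

**Definition 3** ([1, 4]). A set $E\subseteq A_F$ is *conflict-free* if it does not attack itself. A conflict-free set $E$ is

- *stable*, $E\in stb(F)$, if $E^+=A_F$;
- *weakly admissible*, $E\in wadm(F)$, if no attacker of $E$ belongs to a weakly admissible set of $F^E$;
- *weakly preferred*, $E\in wprf(F)$, if it is $\subseteq$-maximal in $wadm(F)$.

We call $F$ *barren* if $wadm(F)=\{\emptyset\}$.

The recursion is well-founded, since $\emptyset$ has no attackers and every other set has a smaller reduct. The empty AF and the cycle of length three are examples of barren AFs.

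We study three decision problems, all of which are in PSPACE [8]:

- $Ver_{wprf}$: given $F$ and $E$, is $E\in wprf(F)$?
- $Cred_{wprf}$: given $F$ and $a$, does some $E\in wprf(F)$ contain $a$?
- $Skept_{wprf}$: given $F$ and $a$, does every $E\in wprf(F)$ contain $a$?

**Definition 4** ([6, 9]). For a graph class $\mathcal G$, the distance $\mathrm{dist}_{\mathcal G}(F)$ is the least number of arguments whose deletion puts $F$ into $\mathcal G$.

We write ACY, NOEVEN, BIP and SYM for the four classes. It does not matter whether SYM permits self-attacks: our lower bounds use irreflexive AFs, and our upper bounds allow self-attacks.

The first lemma is due to Baumann, Brewka and Ulbricht [2]. We include a proof for completeness.

**Lemma 1.** *A set $E$ is weakly preferred in $F$ iff it is conflict-free and $F^E$ is barren. In particular, $F$ is not barren iff $F^E$ is barren for some non-empty conflict-free $E$.*

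*Proof.* Let $E\in wadm(F)$ and let $E'$ be a set of arguments of $F^E$. We show by induction on $|A_F|$ that
$$E'\in wadm(F^E)\iff E\cup E'\in wadm(F).$$
We may assume $E\neq\emptyset$. The direction from right to left follows from $(F^E)^{E'}=F^{E\cup E'}$.

Let $E'\in wadm(F^E)$. Since $E$ is weakly admissible, $E'$ does not attack $E$, so $E\cup E'$ is conflict-free. Suppose that some $E''\in wadm(F^{E\cup E'})$ attacks $E\cup E'$. It cannot attack $E'$, so it attacks $E$. By induction $E'\cup E''\in wadm(F^E)$, which contradicts $E\in wadm(F)$.

By the equivalence, a weakly admissible set is maximal iff its reduct is barren. Finally, a conflict-free set with a barren reduct is weakly admissible by definition. □

**Lemma 2.** *The following hold for every AF $F$.*

1. *Deleting all self-attacking arguments does not change $wadm(F)$.*
2. *If $F$ has an unattacked argument or a non-empty stable extension, then $F$ is not barren.*
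3. *Let $F$ be irreflexive, and let it be acyclic, bipartite or at distance at most 1 from SYM. Then $F$ is barren only if it is empty, and $wprf(F)=stb(F)$.*

*Proof.* (1) The deletion preserves the conflict-free sets and commutes with taking their reducts. The claim follows by induction (see also [1]).

(2) An unattacked argument forms a weakly admissible set. A stable extension has an empty reduct and is therefore weakly admissible.

(3) We first show that $F$ has a stable extension. For AFs without odd cycles this is classical [4]. Otherwise choose an argument $b$ whose deletion makes $F$ symmetric. If $b$ has an attacker $a$, take a maximal conflict-free subset of $A_F\setminus\{b\}$ containing $a$. If $b$ has none, take $b$ together with a maximal conflict-free set of $F^{\{b\}}$. In both cases the set is stable.

By (2), $F$ is barren only if it is empty. The hypotheses pass to all reducts of $F$, so Lemma 1 gives $wprf(F)=stb(F)$. □

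## 3 Technical Results

We reduce from the validity of quantified Boolean formulas (QBFs). With unbounded alternation and a CNF matrix this problem is PSPACE-complete. With a fixed number $j$ of alternating blocks, the last one universal, and a DNF matrix, it is $\Sigma_j^P$- or $\Pi_j^P$-complete according to the first quantifier [10, 11].

Lemma 1 describes a game. Two players alternately remove the range of a non-empty conflict-free set, and the barren AFs are the positions lost by the player to move. Both of our constructions add forbidden positions to this game and then enforce the prohibition with extra arguments.

**Definition 5.** A *game* $(D,\tau)$ consists of an irreflexive AF $D$ and a family $\tau\subseteq2^{A_D}$ of *taboo* sets. A *move* leads from $S\subseteq A_D$ to $S\cup E$, where $E$ is a non-empty conflict-free set of $D^S$. A set is *winning* if it is taboo or has a move to a losing set. Otherwise it is *losing*.

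An AF $F$ *simulates* $(D,\tau)$ if $D$ is a subframework of $F$ and, for every $S\subseteq A_D$:

- **(S1)** if $S\in\tau$, then $F^S$ is not barren;
- **(S2)** if $S\notin\tau$ and $E\not\subseteq A_D$ is a conflict-free set of $F^S$, then $F^{S\cup E}$ is not barren.

Thus a player who moves to a taboo set loses.

**Lemma 3.** *If $F$ simulates $(D,\tau)$ and $\emptyset\notin\tau$, then $wprf(F)$ consists exactly of the conflict-free losing sets of the game.*

*Proof.* We show by downward induction on $S\subseteq A_D$ that $F^S$ is barren iff $S$ is losing. For $S\in\tau$ this is (S1). Let $S\notin\tau$. By Lemma 1 and (S2), $F^S$ is not barren iff $F^{S\cup E}$ is barren for some non-empty conflict-free set $E$ of $D^S$. By induction, this says that $S$ is winning.

By Lemma 1 and (S2) for $S=\emptyset$, every weakly preferred extension is a subset of $A_D$. Lemma 1 now gives the claim. □

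We begin with AFs that are one attack away from being acyclic and bipartite. Say that a set $S$ *matches* a pair $(P,N)$ if $P\subseteq S$ and $N\cap S=\emptyset$. The first reduction enforces prohibitions that test for presence on one side of a bipartition and for absence on the other.

**Reduction 1.** *Let $D$ be an acyclic AF whose arguments are partitioned into conflict-free sets $U$ and $O$. Let $(P_j,N_j)$, $1\le j\le m$, be pairs with $P_j\subseteq U$ and $N_j\subseteq O$, called* rules. *Let $\tau$ consist of the sets that match some rule. The AF $F^1$ extends $D$ by the arguments*

- *$v$, $c$ and $z_0,\dots,z_m$;*
- *the* guards *$y_0,\dots,y_m$ and $g_o$ for $o\in O$;*
- *the* checks*, which form the sets $W_0=\{w_0\}$ and $W_j=\{w_{j,s}\mid s\in P_j\cup N_j\}$ for $1\le j\le m$.*

*Its attack relation is*
$$
\begin{aligned}
R_D&\cup\{(c,v)\}\cup\{(v,o)\mid o\in O\}\\
&\cup\{(v,z_j),(z_j,y_j)\mid 0\le j\le m\}\cup\{(z_j,u)\mid 0\le j\le m,\ u\in U\}\\
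&\cup\{(o,g_o),(z_0,g_o),(g_o,w_0)\mid o\in O\}\\
&\cup\{(y_j,w),(w,c)\mid 0\le j\le m,\ w\in W_j\}\\
&\cup\{(u,w_{j,u})\mid 1\le j\le m,\ u\in P_j\}\cup\{(g_o,w_{j,o})\mid 1\le j\le m,\ o\in N_j\}.
\end{aligned}
$$

For $j\ge1$, the argument $z_j$ becomes acceptable once rule $j$ is matched. The argument $z_0$ becomes acceptable once a player picks some $g_o$.

**Lemma 4.** *The AF $F=F^1$ has the following properties.*

1. *Deleting the attack $(c,v)$ leaves an acyclic bipartite AF, and $F$ has no even cycle.*
2. *For $S\subseteq A_D$, the reduct $F^S$ contains $v,c,w_0$ and all $y_j,z_j$, and it has no stable extension.*
3. *Let $G$ be a subframework of $F$ containing $v$, $c$ and $z_j$. Suppose that every check in $G$ is attacked by a guard in $G$ that $z_j$ does not attack. Then $G$ is not barren.*

*Proof.*

1. List first $v$, then the $z_j$, then $A_D$ in topological order, then the guards, then the checks, and finally $c$. Every attack except $(c,v)$ goes forward in this list. Every attack except $(c,v)$ also has exactly one end in the set formed by $v$, $c$, $U$ and the guards. Hence each cycle consists of $(c,v)$ and a path of even length from $v$ to $c$.

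2. No argument of $D$ attacks any of the listed arguments, so they belong to $F^S$. Consequently every argument of $F^S$ has an attacker in $F^S$. Indeed, $c$ attacks $v$, and $w_0$ attacks $c$. Moreover, $v$ attacks each $z_j$ and all of $O$, each guard and each member of $U$ is attacked by some $z_j$, and $y_j$ attacks all of $W_j$.

   Suppose that $E$ is stable in $F^S$. Choose an attacker outside $E$ for each member of $E$, and an attacker in $E$ for each other argument. Following these choices yields a cycle that alternates between $E$ and its complement. This cycle is even, contradicting (1).

3. We show $\{z_j\}\in wadm(G)$. The only attacker of $z_j$ is $v$, so it suffices to show that no weakly preferred extension of $H=G^{\{z_j\}}$ contains $v$. Note that $H$ contains $c$, and that every check in $H$ is attacked by a guard in $H$.

   Suppose $v\in E\in wprf(H)$. Then $H^E$ is acyclic and barren, hence empty, so $E$ is stable in $H$. Since $v$ attacks every attacker of a guard, $E$ contains all guards of $H$. It therefore contains no check and does not attack $c$. Also $c\notin E$, because $c$ attacks $v$. This contradicts stability. □

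**Proposition 1.** *The AF $F^1$ simulates $(D,\tau)$.*

*Proof.* Write $F=F^1$.

(S1) Let $S$ match rule $j\ge1$. We apply Lemma 4(3) to $F^S$ and $z_j$. A check in $W_i$ with $i\ne j$ is attacked by $y_i$. The checks $w_{j,u}$ with $u\in P_j\subseteq S$ are absent from $F^S$. For $o\in N_j$ we have $o\notin S$, so $g_o$ is present and attacks $w_{j,o}$. None of these guards is attacked by $z_j$. Hence $F^S$ is not barren.

(S2) Let $S\notin\tau$, let $E\not\subseteq A_D$ be conflict-free in $F^S$, and put $G=F^{S\cup E}$.

*Case 1: $E$ contains $v$, $c$ or a check.* Then $G$ lacks $v$ or $c$, so it is acyclic. It is non-empty by Lemma 4(2), and hence not barren.

In the remaining cases $E$ contains none of these arguments. In particular, $v$ and $c$ belong to $G$.

*Case 2: $E$ contains some $z_j$.* We find a check whose attackers all lie outside $S\cup E$ and are all attacked by $S\cup E$. Such a check is an unattacked argument of $G$, so $G$ is not barren.

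If $j=0$, take $w_0$, since $z_0$ attacks all its attackers. If $j\ge1$, then $S$ does not match rule $j$, and one of the following holds.

- There is $u\in P_j\setminus S$. Take $w_{j,u}$. Its attackers $y_j$ and $u$ are not in $S$. Both are attacked by $z_j$, so neither is in $E$.
- There is $o\in N_j\cap S$. Take $w_{j,o}$. Its attackers $y_j$ and $g_o$ are not in $S$. They are attacked by $z_j\in E$ and $o\in S$, respectively, so neither is in $E$.

*Case 3: $E$ contains no $z_i$.* Then $E$ contains a guard. This guard attacks all of $W_j$ for some $j$: it is either $y_j$, or it is some $g_o$ and $j=0$. The argument $z_j$ belongs to $G$. Every check in $G$ lies in some $W_i$ with $i\ne j$ and $y_i\notin E$. As $z_i\notin E$, the guard $y_i$ belongs to $G$. By Lemma 4(3), $G$ is not barren. □

It remains to encode a QBF with rules of this restricted form. The rules can forbid illegal choices in $U$ directly. An illegal choice in $O$ will instead give the opponent a winning reply in $U$.

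**Reduction 2.** *Let $\Phi=\exists x_1\forall x_2\cdots\exists x_n\,\varphi$, where $n$ is odd and $\varphi$ is a CNF containing the unit clause $x_1$. Put $L_i=\{x_i,\bar x_i\}$. The* faults of level $i$ *are the pair $(L_i,\emptyset)$ and, if $i\ge2$, the pairs $(\{\ell\},L_{i-1})$ for $\ell\in L_i$. Define $D=(U\cup O,R_D)$ by*
$$
\begin{aligned}
O&=\textstyle\bigcup_{i\text{ even}}L_i,\\
U&=\textstyle\bigcup_{i\text{ odd}}L_i\ \cup\ \{a_f\mid f\text{ a fault of even level}\},\\
R_D&=\textstyle\bigcup_{i<n}(L_{i+1}\times L_i)\ \cup\ \{(a_f,o)\mid f\text{ a fault of even level},\ o\in O\}.
\end{aligned}
$$
*The rules are:*

- *(a) all faults of odd level;*
- *(b) for each fault $f=(P,N)$ of even level, the pairs $(\{a_f\},\{o\})$ for $o\in P$ and $(\{a_f,u\},\emptyset)$ for $u\in N$;*
- *(c) for each clause $C$ of $\varphi$ and each $\ell\in L_n$, the pair $(\{\ell\}\cup\{\bar l\mid l\in C\cap U\},\ C\cap O)$, where $\bar l$ is the complement of the literal $l$.*

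*Let $F^2_\Phi$ be the result of applying Reduction 1 to $D$ and these rules.*

The AF $D$ and the rules have the form required by Reduction 1, and the construction takes polynomial time. The unit clause is no restriction, since two fresh variables can be put in front of the prefix.

**Proposition 2.** *If $\Phi$ is valid, then $wprf(F^2_\Phi)=\{\{x_1\}\}$. Otherwise $wprf(F^2_\Phi)=\{\emptyset\}$.*

*Proof.* For $0\le t\le n$, call a set *regular of level $t$* if it consists of exactly one literal from each of $L_1,\dots,L_t$. Three facts follow directly from the definitions.

- A set of literals is regular iff it matches no fault.
- A set containing $a_f$ matches none of the rules (b) for $f$ iff it matches $f$.
- A regular set is taboo iff it has level $n$ and falsifies $\varphi$.

*Every irregular set $S$ of literals is winning.* We may assume $S\notin\tau$. Then $S$ matches a fault $f$, which has even level because of (a). The set $S\cup\{a_f\}$ is not taboo, since it matches $f$ and the rules (a) and (c) mention only literals. Moreover, $a_f$ belongs to $D^S$.

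Among the sets $E\subseteq U$ of arguments of $D^S$ with $a_f\in E$ and $S\cup E\notin\tau$, choose a maximal one. It is conflict-free, so there is a move from $S$ to $S\cup E$. Since $a_f$ attacks all of $O$, only members of $U$ remain in $D^{S\cup E}$. By maximality, every further move leads to a taboo set. Thus $S\cup E$ is losing and $S$ is winning.

*From a regular set $S$, every move that adds some $a_f$ leads to a taboo set.* Let $E$ be the added set and let $f=(P,N)$. As $E$ is conflict-free, $E\cap O=\emptyset$. If $S\cup E$ were not taboo, it would match $f$. Since $P\subseteq O$, the set $S$ would then match $f$ as well, contrary to its regularity.

Hence a move from a regular set of level $t$ can reach a losing set only if that set is regular. As $L_{i+1}$ attacks all of $L_i$, the level of that set must be $t+1$. Conversely, for $t<n$ both regular supersets of level $t+1$ can be reached by a move.

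So a regular set of level $n$ is losing iff it satisfies $\varphi$. A regular set of smaller level is winning iff one of its two successors is losing. By downward induction, a regular set of odd level is losing iff the QBF remaining under its assignment is valid, and one of even level is winning iff that QBF is valid.

In particular, $\emptyset$ is losing iff $\Phi$ is invalid. A non-empty conflict-free losing set is reached from $\emptyset$ in one move, so it is $\{x_1\}$ or $\{\bar x_1\}$. Because of the unit clause, $\{\bar x_1\}$ is never losing, and $\{x_1\}$ is losing iff $\Phi$ is valid. Proposition 1 and Lemma 3 complete the proof. □

**Theorem 1.** *The problems $Ver_{wprf}$, $Cred_{wprf}$ and $Skept_{wprf}$ are PSPACE-complete even for irreflexive AFs that have no even cycle and become acyclic and bipartite after deleting one attack. In particular, they are PSPACE-complete on NOEVEN and at distance 1 from ACY and from BIP.*

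*Proof.* Membership holds for all AFs [8]. For hardness use Proposition 2, asking about the set $\{x_1\}$ or the argument $x_1$. The structural properties are given by Lemma 4(1). Deleting the argument $v$ also deletes the attack $(c,v)$. □

On ACY and BIP themselves, weakly preferred, stable and preferred extensions coincide, by Lemma 2 and [4]. The three problems are then in P [4, 5]. So the distances in Theorem 1 cannot be lowered unless $\mathrm P=\mathrm{PSPACE}$.

We turn to symmetric AFs. Here any taboo family given by a satisfiability condition can be enforced at the cost of increasing the distance by two.

**Reduction 3.** *Let $D$ be an irreflexive AF and let $\psi$ be a CNF over a set of atoms $V\supseteq A_D$. Let $\tau$ consist of the sets $M\cap A_D$, where $M\subseteq V$ is a model of $\psi$. The AF $F^3$ extends $D$ by arguments $p,q,d$ and the sets*
$$L=\{a^1,a^0\mid a\in V\},\qquad K=\{\kappa_C\mid C\text{ a clause of }\psi\}\cup\{\kappa_s\mid s\in A_D\}.$$
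*We add attacks in both directions between*

- *$a^1$ and $a^0$, for $a\in V$;*
- *$a^1$ and $\kappa_C$ if $a\in C$, and $a^0$ and $\kappa_C$ if $\neg a\in C$;*
- *any two of $s,s^0,\kappa_s$, for $s\in A_D$;*
- *$d$ and each member of $L\cup K$;*
- *$p$ and $q$.*

*We also add the one-way attacks*
$$(K\times\{p\})\ \cup\ \{(p,d),(d,q)\}\ \cup\ (\{p,q\}\times A_D)\ \cup\ (\{q\}\times(L\cup K)).$$

**Proposition 3.** *The AF $F^3$ simulates $(D,\tau)$, and $\mathrm{dist}_{SYM}(F^3)\le\mathrm{dist}_{SYM}(D)+2$.*

*Proof.* Write $F=F^3$. Each new one-way attack involves $p$ or $q$, which gives the distance bound.

Fix $S\subseteq A_D$. The only new arguments missing from $F^S$ are $s^0$ and $\kappa_s$ for $s\in S$. We claim that $F^S$ has a stable extension containing $p$ iff $S\in\tau$.

The argument $p$ is in conflict with every other argument outside $L$, so such an extension has the form $\{p\}\cup T$ with $T\subseteq L$. To have $a^1$ in its range, it must contain exactly one of $a^1,a^0$. Thus $T$ describes an assignment to $V$. This assignment satisfies $\psi$, since $T$ attacks every $\kappa_C$. It makes each $s\in S$ true, because $s^0$ is absent. It makes each $s\in A_D\setminus S$ false, because $\kappa_s$ is present and must be attacked by $s^0$. Hence $S\in\tau$.

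Conversely, if $M$ is a model with $M\cap A_D=S$, then $\{p\}\cup\{a^1\mid a\in M\}\cup\{a^0\mid a\in V\setminus M\}$ is stable in $F^S$. This proves the claim, and (S1) follows by Lemma 2(2).

For (S2), let $S\notin\tau$, let $E\not\subseteq A_D$ be conflict-free in $F^S$, and put $G=F^{S\cup E}$.

- If $p\in E$, then $G$ has only arguments from $L\cup K$, so it is symmetric and irreflexive. It is non-empty by the claim.
- If $q\in E$, then $E=\{q\}$, and $G$ consists of the unattacked argument $d$.
- If $d\in E$, then $E$ contains neither $p$ nor a member of $K\cup\{q\}$. So $p$ belongs to $G$. It is unattacked there, since $d$ attacks all of $K\cup\{q\}$.
- Otherwise $E$ meets $L\cup K$ and avoids $p,q,d$. Then $G$ contains $q$ but not $d$, and $\{q\}$ is stable in $G$.

In each case $G$ is not barren, by Lemma 2. □

**Reduction 4.** *Fix $k\ge2$ and put $r=2k-3$. Let*
$$\Phi=\forall X_0\,\exists X_1\,\forall X_2\cdots\exists X_r\,\forall Z\ \neg\varphi,$$
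*where $\varphi$ is a CNF and only the block $X_0$ may be empty. The AF $D$ has arguments $x,\bar x$ for $x\in X_0\cup\dots\cup X_r$, and arguments $m_1,\dots,m_r$. Its only attacks are $(m_{i+1},m_i)$ for $1\le i<r$.*

*For $0\le t\le r$ and an assignment $\alpha$ to $X_0\cup\dots\cup X_t$, let $S_\alpha$ consist of the literals true under $\alpha$ together with $m_1,\dots,m_t$. We call $S_\alpha$* regular of level $t$. *A set is taboo if*

- *it is neither empty nor regular, or*
- *it is a regular set $S_\alpha$ of level $r$ and $\alpha$ extends to a model of $\varphi$.*

*Let $\psi$ be a CNF that describes this family as in Reduction 3, and let $F^4_\Phi$ be the resulting AF.*

Such a $\psi$ can be computed in polynomial time. Take a circuit that reads a set $S\subseteq A_D$ and an assignment to $Z$. It accepts if $S$ is neither empty nor regular, or if $S$ is regular of level $r$ and the combined assignment satisfies $\varphi$. Introducing one atom per gate turns this circuit into $\psi$.

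**Proposition 4.** *We have $\mathrm{dist}_{SYM}(F^4_\Phi)\le k$. Moreover:*

1. *$\Phi$ is valid iff $m_1$ belongs to every weakly preferred extension of $F^4_\Phi$.*
2. *If $X_0=\emptyset$, then $\Phi$ is valid iff $m_1$ belongs to some weakly preferred extension, and this holds iff $\emptyset\notin wprf(F^4_\Phi)$.*

*Proof.* Deleting the $k-2$ arguments $m_i$ with even $i$ removes all attacks of $D$. The distance bound follows from Proposition 3.

Let $\Phi_\alpha$ be the QBF that remains under $\alpha$. A move from a regular set of level $t$ to a non-taboo set reaches a regular set of higher level. That level is $t+1$, because $m_{t+2}$ attacks $m_{t+1}$. For $t<r$, every regular superset of level $t+1$ can be reached.

At level $r$, therefore, $S_\alpha$ is losing iff it is not taboo, that is, iff $\Phi_\alpha$ is valid. As $r$ is odd, downward induction shows that $S_\alpha$ is losing iff either its level is odd and $\Phi_\alpha$ is valid, or its level is even and $\Phi_\alpha$ is invalid.

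If $X_0=\emptyset$, then $\emptyset$ is the only regular set of level 0. If $X_0\ne\emptyset$, then $\emptyset$ is winning. Indeed, any regular set of level 0 is losing or has a losing superset of level 1, and regular sets of both levels can be reached from $\emptyset$ in one move.

Regular sets of level at least 2 are not conflict-free. By Proposition 3 and Lemma 3,
$$wprf(F^4_\Phi)=\{S_\alpha\text{ of level }0\mid\Phi_\alpha\text{ invalid}\}\ \cup\ \{S_\alpha\text{ of level }1\mid\Phi_\alpha\text{ valid}\}.$$
Exactly the sets of the second kind contain $m_1$. Both statements follow. □

The next result shows that Reduction 4 uses the distance optimally.

**Proposition 5.** *Fix $k\ge2$. For AFs $F$ with $\mathrm{dist}_{SYM}(F)\le k$, the problem $Ver_{wprf}$ is in $\Pi^P_{2k-2}$, the problem $Cred_{wprf}$ is in $\Sigma^P_{2k-2}$, and the problem $Skept_{wprf}$ is in $\Pi^P_{2k-1}$.*

*Proof.* By Lemma 2(1) we may assume that $F$ is irreflexive. We show by induction on $k\ge1$ that barrenness at distance at most $k$ is in $\Pi^P_{2k-2}$, where $\Pi^P_0=\mathrm P$. For $k=1$ this is Lemma 2(3).

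Let $k\ge2$, and let $B$ be a set of at most $k$ arguments whose deletion makes $F$ symmetric. Let $E$ be conflict-free. Call $E'$ a *reply* to $E$ if it is a conflict-free set of $F^E$ that attacks $E$. Every weakly admissible set extends to a weakly preferred one, so Lemma 1 gives
$$E\notin wadm(F)\iff F^{E\cup E'}\text{ is barren for some reply }E'\text{ to }E.\tag{$*$}$$

Let $E'$ be any reply, with $b\in E'$ attacking $a\in E$. Since $b$ belongs to $F^E$, the argument $a$ does not attack $b$. So one of $a,b$ lies in $B$. Both are absent from $F^{E\cup E'}$, and hence
$$\mathrm{dist}_{SYM}(F^{E\cup E'})\le k-1.$$
By induction, the right-hand side of $(*)$ is a $\Sigma^P_{2k-3}$ condition. The AF $F$ is barren iff this condition holds for all non-empty conflict-free $E$, which is a $\Pi^P_{2k-2}$ condition. This completes the induction.

Taking a reduct does not increase the distance, so Lemma 1 gives the bound for $Ver_{wprf}$. An argument is credulously accepted iff it belongs to a weakly admissible set. By $(*)$, weak admissibility is in $\Pi^P_{2k-3}$, so $Cred_{wprf}$ is in $\Sigma^P_{2k-2}$. Finally, skeptical acceptance is refuted by guessing a set that omits the argument and verifying that it is weakly preferred. Thus $Skept_{wprf}$ is in $\Pi^P_{2k-1}$. □

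**Theorem 2.** *Fix $k$ and consider AFs $F$ with $\mathrm{dist}_{SYM}(F)\le k$.*

1. *For $k=1$, the problem $Ver_{wprf}$ is in P, $Cred_{wprf}$ is NP-complete and $Skept_{wprf}$ is coNP-complete.*
2. *For $k\ge2$, the problem $Ver_{wprf}$ is $\Pi^P_{2k-2}$-complete, $Cred_{wprf}$ is $\Sigma^P_{2k-2}$-complete and $Skept_{wprf}$ is $\Pi^P_{2k-1}$-complete.*

*All lower bounds hold for irreflexive AFs.*

*Proof.* (1) By Lemma 2, the weakly preferred extensions are the stable extensions of the AF without its self-attacking arguments. This gives the upper bounds.

For hardness we argue as in [9]. Given a CNF, take an argument for each literal and each clause, and two further arguments $b,\bar b$. Put mutual attacks between complementary literals, between each clause and its literals, and between $b$ and $\bar b$. Let every clause attack $b$. Deleting $b$ makes this AF symmetric. Some stable extension contains $b$ iff the CNF is satisfiable, and every stable extension contains exactly one of $b,\bar b$. So we ask for credulous acceptance of $b$ and for skeptical acceptance of $\bar b$.

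(2) Membership is Proposition 5. The QBFs of Reduction 4 have a DNF matrix and $r+2=2k-1$ blocks, the first and last of which are universal. Their validity problem is $\Pi^P_{2k-1}$-complete, and for $X_0=\emptyset$ it is $\Sigma^P_{2k-2}$-complete. Hardness follows from Proposition 4. □

In particular, none of the three problems is PSPACE-hard at any fixed distance from SYM, unless the polynomial hierarchy collapses and equals PSPACE.
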